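\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lstd}{\mathcal L_{\mathrm{std}}}
\newcommand{\LN}{\mathcal L_N}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\title[Integral constraints for viscous shocks]{How many integral constraints does a physics-informed neural network need for a viscous shock?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For the stationary Burgers equation on an interval, Lee showed that one integral constraint removes the exponentially large constant from the error estimate for physics-informed neural networks. We extend this result to channels of any dimension $d$, to nonconvex fluxes, and to curved and moving shock layers, uniformly in the final time. For planar layers we determine the order of the best constant in terms of both the viscosity $\eps$ and the number of constraints. When $d\ge2$, the mass constraint alone no longer gives an error bound uniform in $\eps$. An explicit family of about $\eps^{-(d-1)/2}$ constraints restores the one-dimensional estimate, and no family of differentiable constraints of smaller order does so. The estimates need no smallness of the error or of the loss.
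\end{abstract}
\maketitle

\section{Introduction}
A physics-informed neural network (PINN) is a trial function selected by making the residuals of a partial differential equation (PDE) small \cite{RPK}. Its accuracy is certified by a stability estimate, which bounds the error by the loss \cite{DRM}. In singularly perturbed problems the constant in this estimate can be too large to be useful. One remedy is to also penalize the violation of integral relations that the solution is known to satisfy.

Lee \cite{Lee} explained the effect of such penalties by comparing stability estimates for four PDEs. The most delicate of these is
\[
 -\eps u''+uu'=0\quad\text{in }(-1,1),\qquad u(-1)=1,\quad u(1)=-1.
\]
For a trial function $v$ with the same boundary values, let $\Lstd$ be the squared $L^2$ norm of the residual, and let $\mathcal L_1:=\Lstd+|\int v|^2$. It is proved in \cite[Section~3.3]{Lee} that
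\begin{equation}\label{eq:Lee}
 \norm{v-u}_2^2\le C\eps\ee^{2/\eps}\Lstd,\qquad
 \norm{v-u}_2^2\le C\min\{\eps^{-1}\mathcal L_1,\ \mathcal L_1^{1/2}\},
\end{equation}
and that the first bound is sharp. The proof integrates the ordinary differential equation and compares $v$ with explicit profiles, so it is tied to one dimension.

The exponential sensitivity of a shock layer on an interval is classical \cite{KK,RW}. Garbey and Kaper \cite{GK} found by formal asymptotics that in a two-dimensional channel only the mean position of the layer is this sensitive. Goodman \cite{Goodman} proved the stability of planar fronts by combining the integrated equation with an equation for the front, and Kang and Oh \cite{KO} treated large perturbations. Estimates uniform in the viscosity on the line are given in \cite{DYY}. These three works concern the long-time behavior of exact solutions on unbounded domains. The recent preprints \cite{Misplace,Smear} study why residual losses admit misplaced or smeared shocks. We know of no earlier counterpart of \eqref{eq:Lee} in several dimensions.

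In this work we consider $-\eps\Delta u+\partial_xf(u)=0$, and the corresponding evolution equation, in the channel $(-1,1)\times(\R/\mathbb Z)^{d-1}$ with variables $(x,y)$. A heuristic calculation shows what changes when $d\ge2$. Let $r$ be the residual and let $m(y):=\int_{-1}^1(v-u)\dd x$, which measures the displacement of the layer at $y$. If we neglect the viscous flux through $x=\pm1$, then
\[
 -\eps\Delta m=\int_{-1}^1r\dd x.
\]
Let $0=\mu_0<\mu_1\le\cdots$ be the eigenvalues of $-\Delta$ on the cross-section. A unit displacement in the $j$th mode costs a residual of size only $\eps\mu_j$. Thus about $\eps^{-(d-1)/2}$ modes are weakly controlled, and the total mass detects one of them.

Two difficulties separate this calculation from an estimate. The boundary flux is unknown. Moreover, $v$ may have several layers on a line, so the error can be large where $m$ vanishes. We control the flux by the boundary term in Kato's inequality, and we control the cancellation by a nonlinear barrier for the primitive of the error.

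Let $\LN$ be the loss that constrains the first $N$ modes of $m$, and set
\begin{equation}\label{eq:Lambda}
 \Lambda_0:=\eps\ee^{a/\eps},\qquad
 \Lambda_N:=1+\frac1{\eps\mu_N}\quad(N\ge1),
\end{equation}
where $a$ is the harmonic mean of $|f'(1)|$ and $|f'(-1)|$. For $d=1$ we put $\mu_1:=\infty$. Our contributions are the following.
\begin{itemize}
\item For a planar layer in any dimension and every $N\ge0$, we prove
\begin{equation}\label{eq:intro}
 \norm{v-u}_2^2\le C\min\{\eps^{-1}\Lambda_N^2\LN,\ \Lambda_N\LN^{1/2}\},
\end{equation}
together with bounds in $L^2_yL^1_x$ and $H^1$ (Theorems~\ref{thm:std} and~\ref{thm:aug}). The flux need not be convex. For the Burgers flux and $d=1$, the cases $N=0$ and $N=1$ give \eqref{eq:Lee}.
\item For $N\ge1$ the estimate also holds for curved layers. A time-averaged form of its first bound holds for moving layers, uniformly in the final time (Theorem~\ref{thm:aug}).
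\item The factor $\eps^{-1}\Lambda_N^2$ is sharp for every $N$. When $\eps\mu_N\le1$, no other $N$ differentiable constraints improve it, whatever their weights (Theorem~\ref{thm:opt}). Hence the least number of constraints that gives the second estimate in \eqref{eq:Lee} is of order $\eps^{-(d-1)/2}$.
\end{itemize}

\section{Preliminaries}

\subsection{The problem and the standard loss}\label{sec:setting}
Let $I:=(-1,1)$, $Y:=(\R/\mathbb Z)^{d-1}$ and $\Omega:=I\times Y$. For $d=1$, $Y$ is a point of unit measure. We denote the norms of $L^p(\Omega)$ and $L^2(Y)$ by $\norm\cdot_p$ and $\norm\cdot_Y$. Throughout, $0<\eps\le1$ and
\begin{equation}\label{eq:flux}
 f\in C^3(\R),\qquad f''\in L^\infty(\R),\qquad f'(s)/s\ge\alpha>0\quad(|s|\ge1).
\end{equation}
Let $u$ solve
\begin{equation}\label{eq:PDE}
 u_t-\eps\Delta u+\partial_xf(u)=S\quad\text{in }(0,T)\times\Omega,
\end{equation}
with a given source $S$, initial data, and Dirichlet data at $x=\pm1$. In the stationary case all functions are independent of $t$, and all time derivatives below are zero. We assume that $u$ and $u_x$ are continuous up to the boundary and that, for some $M\ge1$,
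\begin{equation}\label{eq:M}
 |u|+\eps|u_x|\le M.
\end{equation}
Unless stated otherwise, the positive constants $c$ and $C$ depend only on $f$, $M$ and $d$.

An approximation $v$ is \emph{admissible} if $e:=v-u$ is bounded and belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$. Thus the boundary values are imposed exactly, as in \cite{Lee}. No constant will depend on $\norm e_\infty$. The residual is
\begin{equation}\label{eq:error}
 r:=v_t-\eps\Delta v+\partial_xf(v)-S=e_t-\eps\Delta e+\partial_x(be),
 \qquad b:=\int_0^1f'(u+\tau e)\dd\tau.
\end{equation}
In the stationary case the standard loss is $\Lstd(v):=\norm r_2^2$.

With $e^\pm:=\max\{\pm e,0\}$, we define the following functions of $(t,y)$:
\begin{gather*}
 E^\pm:=\int_Ie^\pm\dd x,\qquad E:=E^++E^-,\qquad m:=E^+-E^-,\\
 \rho:=\int_I|r|\dd x,\qquad \sigma:=\eps|e_x|_{x=-1}+\eps|e_x|_{x=1}.
\end{gather*}
Note that $\norm\rho_Y^2\le2\norm r_2^2$ and $\norm e_1^2\le\norm E_Y^2\le2\norm e_2^2$. At each time we measure the error by
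\[
 \E^2:=\norm E_Y^2+\eps\norm e_2^2+\eps^3\norm{\nabla e}_2^2.
\]
The three terms have the same size when $v$ is a small translate of a layer of width $\eps$.

In proving upper bounds we may assume that $e$ is smooth. Indeed, we extend $e$ oddly across $x=\pm1$ and evenly across $t=0,T$, and mollify with a kernel that is even in each variable. The resulting functions vanish at $x=\pm1$, are uniformly bounded, and converge in the above space, hence also in $C([0,T];L^2)$. Their residuals converge in $L^2$.

\subsection{Stability theory}
By \eqref{eq:flux} we have $f(s)\ge\alpha s^2/2-C$. Since $f$ is locally Lipschitz, there is $C_1\ge1$ such that $be=f(u+e)-f(u)$ satisfies
\begin{equation}\label{eq:growth}
 be\ge ce^2-C_1|e|,\qquad be\ge|e|-C_1.
\end{equation}
Part (i) of the next lemma is the inequality of Kato and Kru\v zkov \cite{Kato,Kruzkov}, with its boundary term retained.

\begin{lemma}\label{lem}
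Let $e$ be smooth and vanish at $x=\pm1$. The following hold for almost every $t$.

\emph{(i)} For every Lipschitz function $\phi\ge0$ on $\overline\Omega$,
\begin{equation}\label{eq:Kato}
 \int_\Omega\bigl(\phi\,\partial_te^\pm+\eps\nabla e^\pm\cdot\nabla\phi-be^\pm\phi_x\bigr)
 +\eps\int_{\partial\Omega}|\partial_xe^\pm|\phi\le\int_\Omega|r|\phi.
\end{equation}

\emph{(ii)} With $\HH_1:=\frac12(\norm E_Y^2+\norm{E^+}_Y^2+\norm{E^-}_Y^2)$,
\begin{equation}\label{eq:line}
 \HH_1'+\frac\eps2\norm{\nabla m}_Y^2+\int_Y\sigma E\le3\int_Y\rho E.
\end{equation}

\emph{(iii)} Let $\zeta_\pm(t,x,y)$ be $C^2$ functions with $1\le\zeta_\pm\le Z$. Define
\begin{gather*}
 H:=\sum_\pm\int_I\zeta_\pm e^\pm\dd x,\qquad
 J:=\sum_\pm\int_Ie^\pm\nabla_y\zeta_\pm\dd x,\\
 \Gamma:=-\sum_\pm\int_Ie^\pm(\partial_t+b\partial_x+\eps\Delta)\zeta_\pm\dd x.
\end{gather*}
Then $E\le H\le ZE$ and
\begin{equation}\label{eq:weighted}
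 \frac12\frac{d}{dt}\norm H_Y^2+\int_Y\Gamma H\le2Z\int_Y\rho H+\eps\norm J_Y^2.
\end{equation}

\emph{(iv)} We have
\begin{equation}\label{eq:energy}
 \eps^2\frac d{dt}\norm e_2^2+\E^2\le C\norm E_Y^2+2\eps^3\norm r_2^2.
\end{equation}
In the stationary case we also have
\begin{equation}\label{eq:L2L1}
 \norm e_2^2\le C(\norm r_2+\norm E_Y).
\end{equation}
\end{lemma}
\begin{proof}
$\bullet$ \emph{On (i).}
Let $j$ be smooth and convex, with $j=0$ on $(-\infty,0]$ and $j'=1$ on $[1,\infty)$. Put $j_k(s):=j(ks)/k$ and $p_k:=j_k(e)$. Then $|p_k-e^+|\le1/k$ and $|ej_k'(e)-p_k|\le1/k$, and both $p_k$ and $\nabla p_k$ vanish on $\partial\Omega$. Multiplying \eqref{eq:error} by $j_k'(e)$ gives
\begin{equation}\label{eq:pk}
 \partial_tp_k-\eps\Delta p_k+\partial_x(bp_k)+\eps j_k''(e)|\nabla e|^2
 =j_k'(e)r-b_x\bigl(ej_k'(e)-p_k\bigr).
\end{equation}
The right-hand side is at most $|r|+O(1/k)$, uniformly for fixed $e$ and $\eps$. We multiply by $\phi$, integrate by parts, and let $k\to\infty$. The first three terms give the first integral in \eqref{eq:Kato}.

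For the fourth term, suppose that $e_x(-1,y)>0$. The substitution $s=e$ shows that the integral of $j_k''(e)e_x^2\phi$ over a short interval starting at $x=-1$ tends to $(e_x\phi)(-1,y)$. The same argument applies at $x=1$ when $e_x(1,y)<0$. Fatou's lemma in $y$ gives the boundary term.

\smallskip\noindent$\bullet$ \emph{On (ii).}
We take $\phi=E+E^\pm$ in \eqref{eq:Kato}, add the two inequalities, and use $|\nabla m|^2\le2|\nabla E^+|^2+2|\nabla E^-|^2$.

\smallskip\noindent$\bullet$ \emph{On (iii).}
We take $\phi=\zeta_\pm H$ and add. Since $e^\pm=0$ on $\partial\Omega$, integration by parts gives
\[
 \sum_\pm\int_\Omega\nabla e^\pm\cdot\nabla(\zeta_\pm H)
 =\int_Y\bigl(|\nabla H|^2-2J\cdot\nabla H\bigr)-\sum_\pm\int_\Omega He^\pm\Delta\zeta_\pm.
\]
The first integral on the right is at least $-\norm J_Y^2$, and \eqref{eq:weighted} follows.

\smallskip\noindent$\bullet$ \emph{On (iv).}
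The function $\int_0^e(f(u+s)-f(u))\dd s$ vanishes on $\partial\Omega$. Integrating its $x$-derivative, we obtain
\[
 \int_\Omega be\,e_x=-\int_\Omega u_x\bigl(f(u+e)-f(u)-f'(u)e\bigr)\le C\eps^{-1}\norm e_2^2.
\]
Testing \eqref{eq:error} with $2\eps^2e$ therefore gives
\[
 \eps^2\frac d{dt}\norm e_2^2+2\eps^3\norm{\nabla e}_2^2+\eps\norm e_2^2
 \le C_0\eps\norm e_2^2+2\eps^3\norm r_2^2.
\]
We extend $e$ by zero in $x$ and apply the Poincar\'e inequality on intervals of length $\ell$. This gives $\norm e_2^2\le\ell^2\norm{e_x}_2^2+\ell^{-1}\norm E_Y^2$, and the choice $\ell=\eps C_0^{-1/2}$ proves \eqref{eq:energy}.

In the stationary case, \eqref{eq:Kato} with $\phi=1\mp x$ gives $\int_\Omega be\le2\norm r_1$. Together with \eqref{eq:growth}, this proves \eqref{eq:L2L1}.
\end{proof}

\section{Error estimates with and without integral constraints}
We first find the best constant for the standard loss at a planar layer. We then add the constraints and treat general layers. Finally, we show that the number of constraints cannot be reduced.

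\subsection{A planar shock layer}\label{sec:planar}
In addition to \eqref{eq:flux}, suppose that $f(\pm1)=0$ and $f<0$ on $(-1,1)$. These are the Rankine--Hugoniot and Oleinik conditions for a standing shock from $1$ to $-1$. We consider
\begin{equation}\label{eq:planar}
 -\eps\Delta u+\partial_xf(u)=0\quad\text{in }\Omega,\qquad u(-1,y)=1,\quad u(1,y)=-1.
\end{equation}
We put $a_\pm:=|f'(\pm1)|$ and $a:=2/(a_+^{-1}+a_-^{-1})$. The Burgers equation corresponds to $f(s)=(s^2-1)/2$ and $a=1$.

A solution $u=u(x)$ is given by
\begin{equation}\label{eq:kappa}
 \eps u'=f(u)-\kappa,\qquad\text{where }\kappa\in(0,1]\text{ solves}\quad
 \eps\int_{-1}^1\frac{\dd s}{\kappa-f(s)}=2.
\end{equation}
Since $-f(s)=a_\pm(1\mp s)+O((1\mp s)^2)$, the parts of this integral over $(0,1)$ and $(-1,0)$ equal $a_\pm^{-1}\log(1/\kappa)+O(1)$. Hence $\kappa$ and the zero $x_*$ of $u$ satisfy
\begin{equation}\label{eq:asym}
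 c\Lambda_0\le\eps/\kappa\le C\Lambda_0,\qquad x_*=-1+a/a_++O(\eps).
\end{equation}
In particular, $x_*$ stays away from $\pm1$ as $\eps\to0$.

Choose $s_0\in(0,1)$ with $\pm f'(s)\ge\alpha/2$ for $\pm s\ge s_0$. Where $|u|\le s_0$, we have $-\eps u'\ge c$. Therefore there is $M=M(f)$ such that \eqref{eq:M} holds and
\begin{equation}\label{eq:planarlayer}
 \pm f'(s)\ge1/M\quad\text{whenever}\quad\pm(x_*-x)\ge M\eps\ \text{ and }\ \pm(s-u(x))\ge0.
\end{equation}

\begin{theorem}[Standard loss estimate]\label{thm:std}
For problem \eqref{eq:planar} in any dimension, every $0<\eps\le1$ and every admissible $v$,
\begin{equation}\label{eq:std}
 \E^2\le C\Lambda_0^2\Lstd(v),\qquad\text{and hence}\qquad
 \norm{v-u}_2^2\le C\eps\ee^{2a/\eps}\Lstd(v).
\end{equation}
Both factors are sharp as $\eps\to0$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{On a comparison profile.}
For $\lambda>0$, let $\bar u$ solve $\eps\bar u'=f(\bar u)-\kappa-\lambda$ with $\bar u(1)=-1$. It is decreasing and stays below the root $A>1$ of $f(A)=\kappa+\lambda$, where $A-1\le(\kappa+\lambda)/\alpha$.

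The point where $\bar u$ takes a value $s\in[-1,1]$ lies to the right of the corresponding point for $u$. The distance between the two points is
\[
 \eps\int_{-1}^s\Bigl(\frac1{\kappa-f}-\frac1{\kappa+\lambda-f}\Bigr)
 \le\ell:=\eps\lambda\int_{-1}^1\frac1{(\kappa-f)^2}\le\frac{C\eps\lambda}\kappa.
\]
In particular, $\{\bar u>1\}$ has length at most $\min\{\ell,2\}$. It follows that
\begin{equation}\label{eq:ubar}
 \int_I(\bar u-u)\dd x\le2\ell+\min\{\ell,2\}\frac{\kappa+\lambda}\alpha\le C\Lambda_0\lambda.
\end{equation}

\smallskip\noindent$\bullet$ \emph{On the estimate \eqref{eq:std}.}
Let $\bar\rho:=\int_Y\rho$. Since $\rho$ is Lipschitz, there is $G\in C^2(Y)$ with
\[
 -\eps\Delta G=\rho-\bar\rho,\qquad\min G=0.
\]
The mean-zero solution has $L^2$ norm at most $C\eps^{-1}\norm\rho_Y$. It is also bounded below by $-C\eps^{-1}\bar\rho$, because $\rho\ge0$ and the Green function of the torus is bounded below. Hence $\norm G_Y\le C\eps^{-1}\norm\rho_Y$. For $d=1$ we have $G=0$.

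Fix $\lambda>\bar\rho$. With $p_k$ as in \eqref{eq:pk}, set
\[
 P(x,y):=\int_{-1}^x(p_k+u-\bar u)\dd x'-G(y).
\]
We integrate \eqref{eq:pk} from $-1$ to $x$ and use $bp_k=f(u+p_k)-f(u)+O(1/k)$. Together with the equations for $u$, $\bar u$ and $G$, this gives
\[
 -\eps\Delta P+f(\bar u+P_x)-f(\bar u)\le\bar\rho-\lambda+O(1/k)<0
\]
for large $k$.

Suppose that $P$ has a positive maximum. It is not attained at $x=-1$, where $P=-G$. Since $P_x=0$ at $x=1$, we have $P_x=0$ and $\Delta P\le0$ at the maximum, even if it lies on $x=1$. This contradicts the last inequality, so $P\le0$.

We evaluate at $x=1$ and let $k\to\infty$ and $\lambda\downarrow\bar\rho$. By \eqref{eq:ubar}, $E^+\le C\Lambda_0\bar\rho+G$. Since $\eps^{-1}\le C\Lambda_0$, we obtain $\norm{E^+}_Y\le C\Lambda_0\norm r_2$. Replacing $u(x)$, $v(x,y)$ and $f(s)$ by $-u(-x)$, $-v(-x,y)$ and $f(-s)$ gives the same bound for $E^-$. Now \eqref{eq:energy} yields \eqref{eq:std}.

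\smallskip\noindent$\bullet$ \emph{On the sharpness.}
Let $Lh:=-\eps h''+(f'(u)h)'$ and $q:=-u'>0$. Then $\eps q'=f'(u)q$, so $Lq=0$. Moreover,
\[
 q(\pm1)=\frac\kappa\eps,\qquad\int_Iq=2,\qquad\int_Iq^2=\frac1\eps\int_{-1}^1(\kappa-f)\ge\frac c\eps.
\]
By \eqref{eq:planarlayer},
\begin{equation}\label{eq:decay}
 q(x)\le Cq(x')\ee^{-|x-x'|/(M\eps)}\qquad\text{for $x'$ between $x_*$ and $x$.}
\end{equation}
Therefore $q_1(x):=-\eps^{-1}q(x)\int_{x_*}^x(u/q)\dd x'$ satisfies $|q_1|\le C$. It solves $-\eps q_1'+f'(u)q_1=u$, so $Lq_1=-q$ and
\[
 (L+\lambda)(q+\lambda q_1)=\lambda^2q_1.
\]

For small $\eps$, we fix smooth functions $\chi_\pm$, independent of $\eps$, with $\chi_\pm(\pm1)=1$. We choose them supported near $\pm1$ and at a fixed distance from $x_*$. Then $|L\chi_\pm|\le C$ by \eqref{eq:decay}. For $0\le\lambda\le1$, the function
\[
 h_\lambda:=q+\lambda q_1-\sum_\pm(q+\lambda q_1)(\pm1)\,\chi_\pm
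\]
vanishes at $\pm1$, and $|h_\lambda-q|\le C$. Hence, for small $\eps$,
\begin{equation}\label{eq:h}
 \norm{h_\lambda}_{L^2(I)}^2\ge\frac c\eps,\qquad
 \norm{h_\lambda}_{L^1(I)}\le C,\qquad
 |(L+\lambda)h_\lambda|\le C(\lambda+\Lambda_0^{-1}).
\end{equation}
The residual of $v=u+\tau h_0$ is $\tau Lh_0+o(\tau)$ as $\tau\to0$. Thus $\norm{v-u}_2^2/\Lstd(v)\ge c\eps^{-1}\Lambda_0^2$ for small $\tau\ne0$, which proves sharpness.
\end{proof}

Combining \eqref{eq:std} with \eqref{eq:L2L1} gives \eqref{eq:intro} for $N=0$. The theorem also shows that \eqref{eq:kappa} is the only bounded $H^2$ solution of \eqref{eq:planar}. Its integral along each line is determined by the data:
\[
 \int_Iu\dd x=\eps\int_{-1}^1\frac{s\dd s}{\kappa-f(s)},
\]
which is zero when $f$ is even. We use these integrals as constraints.

Let $\varphi_0=1,\varphi_1,\dots$ be a real orthonormal basis of $L^2(Y)$ with $-\Delta\varphi_j=\mu_j\varphi_j$. For $0\le N\le\infty$, we define the augmented loss by
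\begin{equation}\label{eq:aug}
 \LN(v):=\Lstd(v)+\sum_{j<N}D_j^2,\qquad
 D_j:=\int_\Omega v\varphi_j-\int_\Omega u\varphi_j=\int_Ym\varphi_j.
\end{equation}
We put $\mu_\infty:=\infty$. For $d=1$, only $N=0$ and $N=1$ occur.

\subsection{Curved and moving shock layers}
We return to a solution $u$ of \eqref{eq:PDE} satisfying \eqref{eq:M}. We say that $u$ has a \emph{single layer} if there is a $C^2$ function $\gamma(t,y)$ with $|\gamma|\le1$ and $|\gamma_t|+|\nabla\gamma|+|\Delta\gamma|\le M$ such that
\begin{equation}\label{eq:layer}
 \pm\bigl(f'(s)-\gamma_t\bigr)\ge1/M\quad\text{whenever}\quad
 \pm(\gamma-x)\ge M\eps\ \text{ and }\ \pm(s-u)\ge0.
\end{equation}
In particular, characteristics run into the surface $x=\gamma$ from both sides. By \eqref{eq:planarlayer}, the solution of \eqref{eq:planar} has a single layer with $\gamma=x_*$. No such condition is imposed on $v$. At each time we define $D_j$ by \eqref{eq:aug}.

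\begin{theorem}[Estimate with $N$ integral constraints]\label{thm:aug}
Suppose that $u$ has a single layer. There is a constant $C$, depending only on $f$ and $M$, such that the following hold for all $0<\eps\le1$, all $1\le N\le\infty$ and all admissible $v$.

In the stationary case,
\begin{gather}
 \E^2\le C\Bigl(\Lambda_N^2\norm r_2^2+\sum_{j<N}D_j^2\Bigr),\label{eq:main}\\
 \norm{v-u}_2^2\le C\min\bigl\{\eps^{-1}\Lambda_N^2\LN(v),\ \Lambda_N\LN(v)^{1/2}\bigr\}.\label{eq:mainL2}
\end{gather}
In the time-dependent case, for every $T>0$,
\begin{equation}\label{eq:mainT}
 \frac1T\int_0^T\E^2\dd t\le\frac CT\int_0^T\Bigl(\Lambda_N^2\norm r_2^2+\sum_{j<N}D_j^2\Bigr)\dd t
 +\frac{C\Lambda_N}T\norm{e(0)}_2^2.
\end{equation}
If $\eps\mu_N\ge1$, then $\Lambda_N\le2$, so \eqref{eq:main} and \eqref{eq:mainT} are uniform in $\eps$ and in $T\ge1$.
\end{theorem}

The use of a maximum principle for the primitive of the error goes back to Il'in and Oleinik \cite{IO}. The separation of the front from the integrated equation follows Goodman \cite{Goodman}, and the final splitting into low and high modes is the one used for determining modes \cite{FP}.

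\begin{proof}
We construct a Lipschitz function $\HH(t)$, constant in the stationary case, such that
\begin{equation}\label{eq:goal}
 0\le\HH\le C\Lambda_N\norm e_2^2,\qquad
 \HH'+\E^2\le C\Bigl(\Lambda_N^2\norm r_2^2+\sum_{j<N}D_j^2\Bigr).
\end{equation}
This gives \eqref{eq:main} and \eqref{eq:mainT}. The estimate \eqref{eq:mainL2} then follows from \eqref{eq:main} and \eqref{eq:L2L1}.

Until the last step we assume $\eps\le\eps_0$, where $\eps_0\le1/(2M^2)$ is small and depends only on $f$ and $M$. We set
\[
 W:=\int_{-1}^xe\dd x',\qquad w:=\max_{x\in\overline I}|W|\le E.
\]
We first bound $\min\{w,1\}$ in terms of $m$ and the residual, and then bound $\E$ in terms of $\min\{w,1\}$.

\smallskip\noindent$\bullet$ \emph{On the construction of a barrier.}
Integrating \eqref{eq:error} from $-1$ to $x$ gives
\[
 W_t-\eps\Delta W+f(u+W_x)-f(u)=\int_{-1}^xr\dd x'-\eps e_x|_{x=-1}.
\]
Since $f''$ is bounded and $W|_{x=1}=m$, we obtain
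\begin{equation}\label{eq:W}
 |W_t-\eps\Delta W+f'(u)W_x|\le\rho+\sigma+C_2W_x^2,\qquad
 |m_t-\eps\Delta m|\le\rho+\sigma.
\end{equation}

Let $B:=f'(u)-\gamma_t+\eps\Delta\gamma$, and fix $\nu=\nu(f,M)$ with $\nu\ge|B|+1$. Let $g$ be smooth, odd, nondecreasing and constant outside a bounded interval, with $g(\xi)=2\sinh(\nu\xi)$ for $|\xi|\le M$. We define
\[
 \Psi:=\int_{x-\gamma}^2g(\tau/\eps)\dd\tau.
\]
Then $0\le\Psi\le C$ and $|\Psi_t|+|\nabla\Psi|+\eps|\Delta_y\Psi|\le C$. With $\xi:=(x-\gamma)/\eps$, we have
\begin{equation}\label{eq:Psi}
 \Psi_t-\eps\Delta\Psi+f'(u)\Psi_x=(1+|\nabla\gamma|^2)g'(\xi)-Bg(\xi)\ge1.
\end{equation}
For $|\xi|\le M$ the inequality follows from the choice of $\nu$. For $|\xi|\ge M$, we have $|g|\ge2M$, while \eqref{eq:layer} gives $-B\operatorname{sgn}\xi\ge1/(2M)$.

Choose $\theta_0=\theta_0(f,M)\in(0,1]$ so that $\theta_0\Psi\le1$ and $C_2\theta_0\Psi_x^2\le1/2$. Let $\theta(z):=\theta_0\tanh z$. We define $z(t,x,y)$ and $\delta(t,y)$ by
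\begin{equation}\label{eq:z}
 W=z+\theta(z)\Psi,\qquad\delta:=\max_{x\in\overline I}|z|.
\end{equation}
Since $1\le1+\theta'\Psi\le2$, the function $z$ is well defined and $C^2$, and $\delta\le w\le2\delta$. In particular,
\begin{equation}\label{eq:theta}
 c\min\{w,1\}\le\theta(\delta)\le\delta\le E.
\end{equation}
The boundedness of $\theta$ will keep the quadratic term in \eqref{eq:W} small, however large $W$ is.

\smallskip\noindent$\bullet$ \emph{On the estimate for the primitive.}
The function $\delta$ is a maximum of functions of $(t,y)$ that are uniformly bounded in $C^2$, so it is Lipschitz and semiconvex. By Alexandrov's theorem, a semiconvex function is twice differentiable almost everywhere. Its distributional Laplacian is the sum of the pointwise Laplacian and a nonnegative measure \cite[Sections~6.3--6.4]{EG}.

We claim that at each point of twice differentiability where $\delta>0$,
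\begin{equation}\label{eq:delta}
 \delta_t-\eps\Delta\delta+\tfrac14\theta(\delta)\le\rho+\sigma+C|m|+C\eps\theta'(\delta)|\nabla\delta|.
\end{equation}
Let $x_0$ attain the maximum in \eqref{eq:z}. Then $x_0\ne-1$. Both \eqref{eq:W} and \eqref{eq:z} are invariant under $(W,m,z)\mapsto(-W,-m,-z)$, so we may assume $z=\delta$ at $x_0$. The function $z(\cdot,x_0,\cdot)$ touches $\delta$ from below. Hence, at this point,
\[
 z_t=\delta_t,\qquad\nabla_yz=\nabla\delta,\qquad\Delta_yz\le\Delta\delta.
\]
We differentiate \eqref{eq:z} and drop the term $-\eps\theta''(z)\Psi|\nabla z|^2\ge0$ to obtain
\begin{equation}\label{eq:chain}
 (\partial_t-\eps\Delta)W\ge(1+\theta'\Psi)(\partial_t-\eps\Delta)z
 +\theta\,(\partial_t-\eps\Delta)\Psi-2\eps\theta'\nabla z\cdot\nabla\Psi.
\end{equation}

If $x_0<1$, then $z_x=0$, $z_{xx}\le0$ and $W_x=\theta\Psi_x$, so $C_2W_x^2\le\theta/2$. The first inequality in \eqref{eq:W}, together with \eqref{eq:Psi} and \eqref{eq:chain}, gives
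\[
 (1+\theta'\Psi)(\delta_t-\eps\Delta\delta)+\tfrac12\theta\le\rho+\sigma+C\eps\theta'|\nabla\delta|.
\]
If $x_0=1$, we use the second inequality in \eqref{eq:W}, and \eqref{eq:chain} with $\Delta_y,\nabla_y$ in place of $\Delta,\nabla$. This gives the same bound with an additional term $C\theta$ on the right. In this case $\theta\le z\le W=m$. Dividing by $1+\theta'\Psi\in[1,2]$ proves \eqref{eq:delta} in both cases.

We multiply \eqref{eq:delta} by $\theta(\delta)$ and integrate over $Y$. Since the singular part of $\Delta\delta$ is nonnegative, the pointwise Laplacian satisfies
\[
 -\int_Y\theta(\delta)\Delta\delta\ge\int_Y\theta'(\delta)|\nabla\delta|^2.
\]
By Young's inequality, the last term in \eqref{eq:delta} contributes at most $\eps\int_Y\theta'|\nabla\delta|^2+C\eps\norm{\theta(\delta)}_Y^2$. For small $\eps_0$, we conclude from \eqref{eq:theta} that
\begin{equation}\label{eq:step1}
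 \HH_2'+c\norm{\min\{w,1\}}_Y^2\le\int_Y(\rho+\sigma)E+C\norm m_Y^2,
\end{equation}
where $\HH_2:=\int_Y\int_0^\delta\theta(s)\dd s\dd y$ satisfies $0\le\HH_2\le\norm e_2^2$.

\smallskip\noindent$\bullet$ \emph{On the passage from the primitive to the error.}
Let $\beta:=1/(8MC_1)$, and let $K\ge M$ be chosen below. Let $\omega$ be smooth and convex, with $\omega=0$ on $(-\infty,K\eps]$, $\omega'=1$ on $[2K\eps,\infty)$ and $\omega''\le2/(K\eps)$. We apply Lemma~\ref{lem}(iii) with
\[
 \zeta_\pm:=1+\beta(1\mp x)+\omega\bigl(\pm(\gamma-x)\bigr).
\]
Here $1\le\zeta_\pm\le5$, $|J|\le ME$, and
\[
 -(\partial_t+b\partial_x+\eps\Delta)\zeta_\pm
 =\pm\beta b\pm(b-\gamma_t-\eps\Delta\gamma)\omega'-\eps(1+|\nabla\gamma|^2)\omega''.
\]
Where $\pm e>0$, the middle term is at least $\omega'/(2M)$ by \eqref{eq:layer}. Let $I_{\rm l}$, $I_0$ and $I_{\rm r}$ be the parts of $I$ where $x-\gamma<-2K\eps$, $|x-\gamma|\le2K\eps$ and $x-\gamma>2K\eps$, respectively. Then
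\begin{equation}\label{eq:Gamma}
 \Gamma\ge\frac Q{2M}+\beta\int_Ibe\dd x-\frac{2(1+M^2)}KE,\qquad
 Q:=\int_{I_{\rm l}}e^+\dd x+\int_{I_{\rm r}}e^-\dd x.
\end{equation}
We fix $K$ so that $2(1+M^2)/K\le\beta/2$.

The integral of $e$ over any subinterval of $I$ is at most $2w$ in modulus. Writing $|e|=2e^+-e$ on $I_{\rm l}$ and $|e|=2e^-+e$ on $I_{\rm r}$, we obtain $\int_{I_{\rm l}\cup I_{\rm r}}|e|\le2Q+4w$.

Next we divide $I_0$ into $n$ equal intervals $I'$. Each satisfies
\[
 \int_{I'}|e|\le2w+|I'|\int_{I'}|e_x|.
\]
Indeed, the first term suffices if $e$ has no zero in $I'$, and the second suffices otherwise. Summing and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:interp}
 E\le2Q+(2n+4)w+\frac Rn,\qquad R:=(4K\eps)^{3/2}\norm{e_x}_{L^2(I)}.
\end{equation}

Where $w\le1$, we insert \eqref{eq:interp} and $be\ge-C_1|e|$ into \eqref{eq:Gamma}. Where $w>1$, we instead use $Q\ge0$ and $be\ge|e|-C_1$. In both cases,
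\[
 \Gamma\ge\frac\beta2E-(2n+4)\min\{w,1\}-\frac Rn.
\]
Since $\norm R_Y\le C\E$, the inequality \eqref{eq:weighted} becomes
\[
 \frac12\frac d{dt}\norm H_Y^2+\frac\beta2\norm E_Y^2
 \le C\E\bigl(\norm r_2+n\norm{\min\{w,1\}}_Y\bigr)+C\Bigl(\frac1n+\eps\Bigr)\E^2,
\]
with $C$ independent of $n$. Adding a small multiple of \eqref{eq:energy} produces $c\E^2$ on the left, with $c$ independent of $n$. We now fix $n$ large and $\eps_0$ small. Young's inequality gives
\begin{equation}\label{eq:step2}
 \HH_3'+\E^2\le C\norm r_2^2+C\norm{\min\{w,1\}}_Y^2,
\end{equation}
where $\HH_3$ is a positive combination of $\norm H_Y^2$ and $\eps^2\norm e_2^2$.

\smallskip\noindent$\bullet$ \emph{On the boundary flux and the unconstrained modes.}
By Parseval's identity, $\norm m_Y^2\le\sum_{j<N}D_j^2+\mu_N^{-1}\norm{\nabla m}_Y^2$. Also $\mu_N^{-1}\le\eps\Lambda_N$. Combining \eqref{eq:step1} and \eqref{eq:step2}, we obtain
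\begin{align*}
 (\HH_3+C\HH_2)'+\E^2&\le C\Bigl(\norm r_2^2+\int_Y\rho E+\sum_{j<N}D_j^2\Bigr)\\
 &\quad+C_3\Lambda_N\Bigl(\frac\eps2\norm{\nabla m}_Y^2+\int_Y\sigma E\Bigr).
\end{align*}
By \eqref{eq:line}, the last bracket is at most $3\int_Y\rho E-\HH_1'$. The terms containing $\int_Y\rho E$ are together at most $\frac12\E^2+C\Lambda_N^2\norm r_2^2$. This proves \eqref{eq:goal} with $\HH:=2(\HH_3+C\HH_2+C_3\Lambda_N\HH_1)$.

\smallskip\noindent$\bullet$ \emph{On the range $\eps_0\le\eps\le1$.}
We apply Lemma~\ref{lem}(iii) with $\zeta_\pm:=1+\ee^\lambda-\ee^{\pm\lambda x}$ and $\lambda:=(C_1+1)/\eps_0$. Then $J=0$. By \eqref{eq:growth}, $\pm b\ge-C_1$ where $\pm e>0$, so
\[
 \Gamma=\sum_\pm\int_I(\eps\lambda\pm b)\lambda\ee^{\pm\lambda x}e^\pm\dd x\ge\lambda\ee^{-\lambda}E.
\]
Hence $\frac d{dt}\norm H_Y^2+c\norm E_Y^2\le C\norm r_2^2$. Adding a small multiple of \eqref{eq:energy} gives \eqref{eq:goal}.
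\end{proof}

\begin{remark}[Nonplanar solutions with known targets]
Take the Burgers flux, $S=0$, and boundary data $u(\mp1,y)=\pm u_b(y)$ with $u_b\ge1$ smooth. The stationary solution is odd in $x$ by uniqueness, so all the targets $\int_\Omega u\varphi_j$ vanish. On $\{x<0\}$ it lies above the planar solution \eqref{eq:kappa} by comparison, which gives \eqref{eq:layer} with $\gamma=0$. The maximum principle and local elliptic estimates at scale $\eps$ give \eqref{eq:M}. Thus the theorem applies although $u$ is not explicit.

The same reasoning covers the evolution problem for odd initial data $u_0$ that match the boundary values, lie above the planar solution on $\{x<0\}$, and satisfy $\eps^k|\nabla^ku_0|\le C$ for $k\le2$.
\end{remark}

\subsection{The number of constraints}
We now show that, for the planar layer, neither the estimate nor the choice of constraints can be improved. By a \emph{family of $N$ constraints} we mean any map $\mathcal D$ from admissible functions to $\R^N$ that vanishes at $u$ and has a linear G\^ateaux derivative there. It may be nonlinear, depend on $\eps$, and contain arbitrarily large weights. As in \cite{Lee}, the residual has unit weight.

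\begin{theorem}[Optimality of the constraints]\label{thm:opt}
Consider problem \eqref{eq:planar}. There are $c,\eps_1>0$ such that, for all $\eps\le\eps_1$ and all $N\ge0$,
\begin{equation}\label{eq:opt}
 \sup_{v\ne u}\frac{\norm{v-u}_2^2}{\LN(v)}\ge c\,\eps^{-1}\Lambda_N^2.
\end{equation}
If $\eps\mu_N\le1$, the same bound holds with $\LN$ replaced by $\Lstd+|\mathcal D|^2$, for every family $\mathcal D$ of $N$ constraints.

Moreover, let $d\ge2$ and fix $1\le N<\infty$. For all sufficiently small $\eps$ there is an admissible $\tilde v$ with
\begin{equation}\label{eq:example}
 \norm{\tilde v-u}_2\ge c_N>0,\qquad\LN(\tilde v)\le C_N\eps^2.
\end{equation}
Hence, for fixed $N$, the second factor in \eqref{eq:mainL2} is also sharp, and $\LN$ gives no control of the error that is uniform in $\eps$.
\end{theorem}
\begin{proof}
$\bullet$ \emph{On the lower bound \eqref{eq:opt}.}
Suppose that $\eps\mu_N\le1$. We count dimensions as in the Courant--Fischer principle. With $h_\lambda$ as in \eqref{eq:h}, there is a function
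\[
 h=\sum_{j=0}^Nc_j\,h_{\eps\mu_j}(x)\varphi_j(y),\qquad\sum_{j=0}^Nc_j^2=1,
\]
in the kernel of the derivative of $\mathcal D$ at $u$. By orthogonality and \eqref{eq:h}, we have $\norm h_2^2\ge c/\eps$ and
\begin{align*}
 \lim_{\tau\to0}\frac{\Lstd(u+\tau h)+|\mathcal D(u+\tau h)|^2}{\tau^2}
 &=\sum_{j=0}^Nc_j^2\norm{(L+\eps\mu_j)h_{\eps\mu_j}}_{L^2(I)}^2\\
 &\le C(\eps\mu_N+\Lambda_0^{-1})^2\le C\Lambda_N^{-2}.
\end{align*}
For $N\ge1$, the last step uses $\Lambda_0^{-1}\le C\eps\le C\eps\mu_N$ and $\eps\mu_N\le2/\Lambda_N$. This proves the bound for every $\mathcal D$, and in particular for $\LN$.

If $\eps\mu_N>1$, then $\Lambda_N\le2$. For $v=u+\tau h_0$ we have $|D_0|\le C|\tau|$ and $D_j=0$ for $j\ge1$. Thus \eqref{eq:opt} again follows from \eqref{eq:h} as $\tau\to0$.

\smallskip\noindent$\bullet$ \emph{On the construction of $\tilde v$.}
We bend the layer and use a two-term inner expansion. In this step constants may depend on $N$. Let
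\[
 X(y):=x_*+\eta\varphi_N(y),\qquad\varpi:=1+|\nabla X|^2,\qquad\xi:=\frac{x-X}{\eps\varpi}.
\]
Here $\eta>0$ is fixed so small that $X$ stays at a fixed distance from the supports of $\chi_\pm$. Since $\nabla_y\xi=-\nabla X/(\eps\varpi)-\xi\nabla\varpi/\varpi$, we have
\[
 \eps|\nabla\xi|^2=\frac1{\eps\varpi}+B_1(y)\xi+O(\eps\xi^2),\qquad
 \eps\Delta\xi=B_2(y)+O(\eps|\xi|),
\]
where $B_1$ and $B_2$ are smooth and independent of $\eps$.

Let $U'=f(U)$ with $U(0)=0$. Then $U\to\mp1$ as $\xi\to\pm\infty$, and its derivatives decay exponentially. Since $U''=f'(U)U'$, the terms of order $\eps^{-1}$ in the residual of $U(\xi)$ cancel. This residual equals
\begin{equation}\label{eq:leading}
 -B_1\xi U''-B_2U'+O(\eps).
\end{equation}
Define $V_1(\xi)$ and $V_2(\xi)$ by
\[
 -V_1'+f'(U)V_1=\xi U'-U,\qquad-V_2'+f'(U)V_2=U,\qquad V_1(0)=V_2(0)=0.
\]
The right-hand sides are bounded, and $f'(U)\operatorname{sgn}\xi\le-c$ for large $|\xi|$. Variation of constants shows that each $V_i$ is bounded. The derivative $V_i'$ solves an equation of the same form with an exponentially decaying right-hand side. Hence $V_i'$ and $V_i''$ decay exponentially.

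Let $V(\xi,y):=\varpi(B_1V_1+B_2V_2)$ and $v_1:=U(\xi)+\eps V(\xi,y)$. The correction changes the residual by
\[
 \varpi^{-1}\partial_\xi\bigl(-V_\xi+f'(U)V\bigr)+O(\eps)=B_1\xi U''+B_2U'+O(\eps).
\]
By \eqref{eq:leading}, the residual of $v_1$ is $O(\eps)$ uniformly on $\Omega$. The boundary defects $(v_1-u)(\pm1,\cdot)$ are $O(\eps)$ in $C^2(Y)$, and $\partial_xv_1$ is bounded on the supports of $\chi_\pm$. Therefore
\[
 \tilde v:=v_1-\sum_\pm(v_1-u)(\pm1,y)\,\chi_\pm(x)
\]
is admissible and also has residual $O(\eps)$.

On each line, $\tilde v$ and $u$ are within $O(\eps)$ in $L^1(I)$ of $-\operatorname{sgn}(x-X)$ and $-\operatorname{sgn}(x-x_*)$, respectively. For $u$ this follows from \eqref{eq:decay}. Hence $m=2\eta\varphi_N+O(\eps)$. It follows that $D_j=O(\eps)$ for $j<N$, while $\norm{\tilde v-u}_2^2\ge\frac12\norm m_Y^2\ge\eta^2$ for small $\eps$. This proves \eqref{eq:example}.
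\end{proof}

For $d\ge2$, the eigenvalue $\mu_N$ is comparable to $N^{2/(d-1)}$. By Theorem~\ref{thm:aug}, the choice $N=\lceil\eps^{-(d-1)/2}\rceil$ gives
\[
 \norm{v-u}_2^2\le C\min\{\eps^{-1}\LN,\ \LN^{1/2}\},
\]
which is the second estimate in \eqref{eq:Lee}. Conversely, suppose that some family of $N_\eps$ constraints gives this estimate with $C$ independent of $\eps$. By Theorem~\ref{thm:opt}, for small $\eps$ either $\eps\mu_{N_\eps}>1$ or $\Lambda_{N_\eps}\le C$. In both cases $N_\eps\ge c\,\eps^{-(d-1)/2}$.

\section{Conclusion}
For a planar layer with $d\ge2$, the best constant in the bound $\norm{v-u}_2^2\le C_{\rm stab}\LN(v)$ has order
\[
 \eps\ee^{2a/\eps}\quad(N=0),\qquad
 \eps^{-1}+\eps^{-3}N^{-4/(d-1)}\quad(N\ge1).
\]
The mass constraint fixes the mean position of the layer and removes the exponential factor. The remaining weakly controlled errors are bendings of the layer at wavelengths longer than $\sqrt\eps$, and each such mode needs its own constraint. Once these modes are constrained, the loss controls $\E$ uniformly in the viscosity and the final time.

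Our estimates concern losses with exact integrals and exact boundary values. They do not address training, and we report no numerical experiments. The convective flux points along the channel. A nonlinear transverse flux, as in \cite{GK}, would add a nonlocal term to \eqref{eq:W} and is not covered by our proof.

\end{document}
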